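# Finding all minimal cores of a monotone system with an asymptotically optimal number of evaluations

Claude

*Autonomous unpublished manuscript*

A monotone system on $N$ objects is assumed to be accessible through evaluations of its association function. A deterministic algorithm is constructed that finds all minimal cores, and the corresponding classes of every lower level, with at most $N(N-1)+2N\sqrt{N-1}$ evaluations. Previously published algorithms use a cubic number. The leading term $N^2$ is optimal in the worst case, even for randomized algorithms. For a level given in advance, the deterministic worst-case complexity is exactly $N(N-1)$. Analogous bounds are obtained for classes of a prescribed minimum size.

## 1. Introduction

An incomplete classification selects several disjoint, well-isolated groups of objects and leaves the other objects unassigned. Zaks and Muchnik [1], building on the monotone systems of Mullat [2], defined these groups as the inclusion-minimal maximizers of an isolation function, called minimal cores. Their main result [1, Theorem 6] is that all minimal cores are obtained by growing a greedy order from each of the $N$ objects. Carried out directly, this takes $N^2(N-1)/2$ evaluations of the function that measures the association of an object with a set.

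The method was developed in [3], extended to semilattices in [4], and applied to feature selection in [5]. Vepakomma, Kempner, and Raskar [6] distributed the computation over many processors, but the total number of evaluations remained of order $N^3$. We know of no smaller published bound. When the required degree of isolation is known in advance, the problem becomes one of strong connectivity in a directed hypergraph, for which contraction methods are available [7, 8].

In this paper the worst-case number of evaluations needed to find the minimal cores is shown to be $N^2+O(N^{3/2})$, for both deterministic and randomized algorithms. Within this bound the proposed algorithm returns the classes for all degrees of isolation at once. For one given degree, the deterministic complexity is determined exactly. Both results extend to classes that must contain at least $k$ objects or span a loopless matroid. We also show that the intermediate sets computed in [1] require $\Omega(N^3)$ evaluations from every deterministic algorithm, so the improvement cannot come from a better deterministic implementation of that scheme.

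## 2. Statement of the problem

Let $|W|=N\ge2$. The sign $\subset$ denotes strict inclusion. A real number $\pi(j,H)$ is given for each $H\subset W$ and $j\notin H$, and

$$\pi(j,H')\le\pi(j,H)\quad\text{whenever } H\subseteq H',\ j\notin H'. \tag{1}$$

The isolation of a nonempty set $H\subset W$ is

$$F(H)=\min_{j\in W\setminus H}\pi(j,H). \tag{2}$$

This is an I-system in the terminology of [1]. An *evaluation* reveals one number $\pi(j,H)$, and algorithms have no other access to $\pi$. The values with $j\in H$, also allowed in [1], do not affect $F$; in our lower bounds they may all be taken to be zero.

In applications one may wish to exclude very small classes, such as single outliers. We allow for this as follows.

**Definition.** A *seed family* is a nonempty family $\mathcal S$ of $k$-element subsets of $W$, $1\le k<N$, such that for each $S\in\mathcal S$ and $j\notin S$ there is a member $S\oplus j$ of $\mathcal S$ with

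$$j\in S\oplus j\subseteq S\cup\{j\}. \tag{3}$$

One such member is fixed for every pair $S,j$. A proper subset of $W$ is *admissible* if it contains a seed.

The seed family is known to the algorithm. Throughout,

$$M=|\mathcal S|,\qquad d=N-k.$$

By (3), $M\ge d+1\ge2$. There are three main examples.

a) The seeds are the singletons. This is the setting of [1], which we call the *basic case*. Here $M=N$ and $d=N-1$.

b) The seeds are all $k$-element sets. The admissible sets are the proper subsets with at least $k$ objects.

c) The seeds are the bases of a loopless matroid of rank $k<N$. Then (3) follows by exchanging $j$ with another element of its fundamental circuit. For instance, each class may be required to contain an object of each of $k$ types that partition $W$.

**Definition.** An *atom of level $u$* is an inclusion-minimal admissible set with $F(H)\ge u$. Let $u_0$ be the maximum of $F$ over admissible sets. The atoms of level $u_0$ are the *minimal cores*. An admissible set $H$ is *extreme* if $F(X)<F(H)$ for every admissible $X\subset H$.

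The last term is borrowed, with the inequality reversed, from the theory of cuts and submodular functions [9]. Every atom is extreme, and an extreme set $H$ is an atom of level $F(H)$. Taking an atom of level $F(H)$ inside $H$, we see that

$$\text{every admissible } H \text{ contains an extreme } X \text{ with } F(X)\ge F(H). \tag{4}$$

Consequently the atoms of level $u$ are the minimal members of the family of extreme sets with $F\ge u$.

The list of extreme sets with their values therefore determines $u_0$, the minimal cores, and the atoms of all other levels, without further evaluations. Our problem is to construct this list as cheaply as possible. Proofs of the theorems are given in the Appendix.

## 3. Construction of a marked order

In place of the $N$ separate orders of [1], we build a single order of the seeds.

**Definition.** A *marked order* is a sequence $S_1,\dots,S_n$ of distinct seeds, together with a set of *marks* $B\subseteq\{1,\dots,n\}$ containing $1$. Put

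$$U_a=S_a\cup\dots\cup S_n.$$

The *active set* is $R=U_{\max B}$. A seed not in the sequence is *unused*.

We always start from one arbitrary seed and $B=\{1\}$, and we use two operations.

To *append* an unused seed is to place it at the end of the sequence and mark its position. This seed becomes the active set.

To *move along* an object $j\notin R$, form $S'=S_n\oplus j$. If $S'$ is unused, append it. If $S'=S_a$, delete all marks greater than $a$.

In the latter case $j\in S_a\setminus R$, so $a<\max B$ and at least one mark is deleted. The mark $1$ is never deleted, and at most $M-1$ other marks are ever created. Hence at most $2M-2$ moves can be made.

The admissible sets being sought are called *targets*. The algorithms keep a list $\mathcal C$ of candidates, initially empty. A target is *open* if it is not in $\mathcal C$ and contains one of $S_1,\dots,S_n$.

**Theorem 1.** Suppose that $\mathcal C$ only grows, and that the marked order is changed only in the following ways:

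a) by a move along an object that belongs to every open target;

b) by appending an unused seed when no target is open.

Then at all times every open target contains the active set. If all seeds have been used and no target is open, then $\mathcal C$ contains every target.

We first apply this to a level $u$ that is given in advance.

**Algorithm 1 (atoms of level $u$).**

*Step 1.* For $j\in W$, let $\lambda(j)$ be the greatest $a$ with $j\in S_a$, or $0$ if there is none. List $W\setminus S_n$ in nonincreasing order of $\lambda$.

*Step 2.* Go through the list. If the current object $j$ lies in the current active set $R$, skip it. Otherwise evaluate $\pi(j,R)$, and if $\pi(j,R)<u$, move along $j$. As soon as a move appends a seed, abandon the list and return to Step 1.

*Step 3.* When the list is exhausted, put $R$ in $\mathcal C$ unless $R=W$. If there is an unused seed, append it and return to Step 1. Otherwise output the inclusion-minimal members of $\mathcal C$.

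**Theorem 2.** For every seed family, every $\pi$ satisfying (1), and every given $u$, Algorithm 1 finds all atoms of level $u$ with at most $Md$ evaluations.

Let us compare this with earlier methods. In the basic case, draw a hyperarc from $H$ to $j$ whenever $\pi(j,H)<u$. The atoms of level $u$ are the terminal strongly connected components of this hypergraph, other than $W$. Gaubert and Gunawardena [7] test strong connectivity by repeated aggregation, and Allamigeon [8] finds the terminal components by contraction. A bound $O(N^2)$ for one known level follows readily from their ideas. Keeping a path with marked boundaries comes from path-based depth-first search [10].

What Theorem 2 adds is the extension to seeds and the precise count, which will be shown to be optimal. The count rests on the order chosen in Step 1. Each contraction absorbs all objects already passed in the list, so none of them has to be evaluated again.

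## 4. Finding the minimal cores

When the level is unknown, an object for the next move must be found by minimizing $\pi(j,R)$. Doing so separately for each active set gives a bound of about $2Md$ evaluations. To remove the factor $2$, we examine in advance several sets that may become active. They form a chain, and a short chain can be examined at almost the cost of one set.

Let $\varnothing\ne R_0\subset R_1\subset\dots\subset R_q\subset R_{q+1}=W$. An index $t$ is a *record* of a sequence of numbers if the $t$-th term is strictly greater than all earlier terms. In particular, $0$ is always a record.

**Algorithm 2 (examination of a chain).** Keep a stack of indices, initially empty, together with numbers $f_t$ and objects $e_t$. For $p=0,\dots,q$ in turn, perform Step 1 once, and then perform Steps 2–4 for each $j\in R_{p+1}\setminus R_p$.

*Step 1.* Push $p$, put $f_p=+\infty$, and let $e_p$ be any object outside $R_p$.

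*Step 2.* Let $t$ be the top index. Evaluate $c=\pi(j,R_t)$.

*Step 3.* If there is an index $s$ directly below $t$ and $c\le f_s$, pop $t$, put $e_t=\dots=e_p=j$, and return to Step 2 with the same $j$.

*Step 4.* Otherwise, if $c<f_t$, put $f_t=c$ and $e_t=\dots=e_p=j$. Whether or not $c<f_t$, the processing of $j$ ends.

**Theorem 3.** Algorithm 2 makes at most $N-|R_0|+q$ evaluations. At the end, the stack consists of the records of $F(R_0),\dots,F(R_q)$, and $f_t=F(R_t)$ for each record $t$. Moreover, for every $t=0,\dots,q$,

$$e_t\notin R_t,\qquad \pi(e_t,R_t)\le\max_{s\le t}F(R_s). \tag{5}$$

The object $e_t$ need not minimize $\pi(\cdot,R_t)$. That a weaker condition of this kind suffices for a greedy step was also observed by Eppstein [11], in the problem with a single starting set. The stack elimination is reminiscent of the reduction step in matrix searching [12].

**Algorithm 3 (all extreme sets).** Fix an integer $L\ge1$.

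*Step 1.* If $R=W$, append an unused seed, or go to Step 4 if there is none.

*Step 2.* Call the $L$ greatest marks (all marks, if there are fewer) the *window*. Let $R_0\subset\dots\subset R_q$ be the distinct sets $U_b\ne W$ with $b$ in the window. Thus $R_0=R$. Apply Algorithm 2 to this chain.

*Step 3.* While the active set equals some $R_t$, $0\le t\le q$, do the following. If $t$ is a record, put $R_t$ in $\mathcal C$ with its value $f_t$. In any case, move along $e_t$, and leave the loop if this move appends a seed. After the loop, return to Step 1.

*Step 4.* Output, with their values, those $H\in\mathcal C$ for which no $X\in\mathcal C$ satisfies $X\subset H$ and $F(X)\ge F(H)$.

The following is the main result.

**Theorem 4.** For every seed family and every $\pi$ satisfying (1), Algorithm 3 outputs exactly the extreme sets, with their values of $F$. There are at most $2M-2$ of them. For $L=\lceil\sqrt d\,\rceil$, the number of evaluations is at most

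$$M\bigl(d+2\sqrt d\,\bigr). \tag{6}$$

In the basic case, every set that is evaluated or output is an interval of the final order. If these sets are represented by their endpoints, the algorithm needs $O(N^2)$ other elementary operations.

**Corollary 1.** In the basic case, all minimal cores and the atoms of all levels are found with at most $N(N-1)+2N\sqrt{N-1}$ evaluations in total.

**Remarks** (basic case).

1. For $L=1$, the algorithm follows cheapest arcs and contracts the cycles that appear, as is done for optimum branchings [13]. Its evaluations then form at most $2N-2$ batches, each of which can be performed in parallel. If an evaluation takes time $g$, this gives time $O(N(g+\log N))$ on $N$ processors. The bound in [6] for $N$ processors is $O(N^2g)$.

2. Let $\pi(j,H)=-\sum_{i\in H}a_{ij}$ for a given nonnegative matrix $(a_{ij})$, as in the application in [6]. Prefix sums along the order make each evaluation a constant-time operation. The total time is then $O(N^2)$, which is linear in the size of the matrix.

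## 5. Lower bounds

**Theorem 5.** Fix any seed family. The following statements hold even if $\pi$ takes only two values.

a) A deterministic algorithm needs at least $Md$ evaluations in the worst case for each of these tasks: finding all minimal cores, finding all atoms of a given level, and computing the number $u_0$.

b) Suppose that a randomized algorithm always makes at most $Q$ evaluations and, for every system, outputs the family of minimal cores with probability at least $1/2$. Then $Q\ge d\,(M-6\sqrt M)$.

**Corollary 2.** The deterministic worst-case complexity of finding the atoms of a given level is exactly $Md$. That of finding all minimal cores lies between $Md$ and $Md(1+2/\sqrt d)$. For classes of at least $k$ objects, the latter is therefore $(1+o(1))\binom Nk(N-k)$ as $N-k\to\infty$.

Thus, as $d\to\infty$, a deterministic algorithm can obtain the classes of all levels at asymptotically the same worst-case cost as the single number $u_0$. We have not determined the second-order term for minimal cores. In the basic case, the deterministic bounds leave a gap of $2N\sqrt{N-1}$.

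We now return to the method of [1]. For each $i\in W$, its first step computes the least set $H_i^*$ among the maximizers of $F$ over the proper subsets containing $i$. The minimal cores are then selected from $H_1^*,\dots,H_N^*$. This intermediate problem is harder than the original one.

**Theorem 6.** Every deterministic algorithm that finds $H_i^*$ for all $i\in W$ makes at least $3\lfloor N/8\rfloor^3$ evaluations in the worst case, even if $\pi$ takes only the values $0$ and $1$.

## 6. Classifications with a prescribed number of classes

In this section we consider only the basic case. For symmetric quasiflow systems, where $\pi(j,H)=\min_{i\in H}a_{ij}$ with a symmetric matrix, the atoms of all levels are obtained by cutting a minimal spanning tree [1, Theorem 8]. The extreme sets provide such a hierarchy for an arbitrary I-system. It also solves the incomplete classification problem when the number of classes is prescribed.

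**Theorem 7.** In the basic case, any two extreme sets are disjoint or nested. Let $2\le m\le N$, and let $\Phi$ be nondecreasing in each of its $m$ arguments. Then the maximum of

$$\Phi\bigl(F(H_1),\dots,F(H_m)\bigr)$$

over pairwise disjoint nonempty sets $H_1,\dots,H_m$, which need not cover $W$, is attained on extreme sets. If $\Phi$ is the minimum or the sum, optimal classifications for all $m$ are obtained from the output of Algorithm 3 in $O(N^2)$ operations, with no further evaluations.

## APPENDIX

We repeatedly use the following observation, which also underlies the greedy algorithms of [1, 2]:

$$\text{if } R\subseteq H\subset W,\ \ j\notin R,\ \text{ and }\ \pi(j,R)<F(H),\ \text{ then } j\in H. \tag{7}$$

Indeed, $j\notin H$ would give $F(H)\le\pi(j,H)\le\pi(j,R)$.

**Proof of Theorem 1.** For a target $H\notin\mathcal C$, put $I(H)=\{a\le n:S_a\subseteq H\}$. We show by induction that

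$$I(H)=\varnothing\quad\text{or}\quad I(H)=\{b,b+1,\dots,n\}\ \text{ for some } b\in B. \tag{8}$$

Property (8) implies that every open target contains $R$. It holds for $n=1$ and is not affected by enlarging $\mathcal C$.

If $I(H)$ is empty, then after any operation it is either empty or consists of the newly appended position, which is marked. This settles all targets outside $\mathcal C$ that are not open, and hence settles operation b).

Now let $H$ be open, and consider a move along $j\in H$. By (8), $S_n\subseteq H$, so $S'=S_n\oplus j\subseteq H$ by (3). If $S'$ is appended, $I(H)$ becomes $\{b,\dots,n+1\}$. If $S'=S_a$, then $a\in I(H)$, so $b\le a$ and the mark $b$ survives. This proves (8).

Finally, every target contains a seed. Once all seeds are used, every target outside $\mathcal C$ is therefore open. ■

**Proof of Theorem 2.** Step 1 is performed once for each seed. Its list has $d$ objects, and each is evaluated at most once. This gives the bound $Md$.

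We claim that, during the passage through one list, every object $i$ already passed and lying outside the current $R$ satisfies $\pi(i,R)\ge u$. This is clearly preserved when no move is made. Suppose that a move along $j$ deletes the marks greater than $a$. Then $j\in S_a$, and the new active set contains $U_a$. Every object $i$ passed so far, including $j$, has $\lambda(i)\ge\lambda(j)\ge a$, and so lies in $U_a$. The claim follows. Hence in Step 3 either $R=W$ or $F(R)\ge u$.

Take the atoms of level $u$ as targets. We verify the hypotheses of Theorem 1 by induction on the operations. A move along $j$ is made only when $\pi(j,R)<u$. An open target $H$ contains $R$ and has $F(H)\ge u$, so $j\in H$ by (7).

Suppose that a target $H$ is open in Step 3, after $\mathcal C$ has been updated. Then $R\subseteq H\ne W$, so $R$ is admissible and $F(R)\ge u$. Minimality gives $H=R\in\mathcal C$, a contradiction. Thus no target is open when Step 3 appends a seed or stops.

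By Theorem 1, the final list $\mathcal C$ contains all atoms of level $u$. Every member of $\mathcal C$ is admissible and has $F\ge u$, so it contains an atom. The minimal members of $\mathcal C$ are therefore exactly the atoms. ■

**Proof of Theorem 3.** Each evaluation either causes a pop or ends the processing of an object. Each index is pushed once, and $0$ is never popped. This gives the bound $N-|R_0|+q$.

Let $X$ consist of $R_0$ and the objects processed so far, and let $p$ be the last index pushed. For $t\le p$, put

$$\varphi(t)=\min_{i\in X\setminus R_t}\pi(i,R_t),\qquad \gamma(t)=\max_{s\le t}\varphi(s),$$

where $\min\varnothing=+\infty$. We show that the following hold after each push and after the processing of each object.

(i) The stack consists of the records of $\varphi(0),\dots,\varphi(p)$, in increasing order, and $f_t=\varphi(t)$ for each of them.

(ii) For all $t\le p$, we have $e_t\notin R_t$ and $\pi(e_t,R_t)\le\gamma(t)$.

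At the end $X=W$, and these are the assertions of the theorem.

When $p$ is pushed, $X=R_p$. Thus $\varphi(p)=+\infty$ and the earlier terms are finite, so both properties hold.

Consider the processing of $j\notin R_p$. Put $c_t=\pi(j,R_t)$ for $t\le p$. By (1), $c_0\ge\dots\ge c_p$. The new values are $\varphi'(t)=\min(\varphi(t),c_t)$; let $\gamma'$ denote their running maxima. Let $r$ be the top index when Step 4 is reached.

1\. We verify (i). If $t$ was not a record, then $\varphi(t)\le\varphi(s)$ for some $s<t$. Since $c_t\le c_s$, also $\varphi'(t)\le\varphi'(s)$, so $t$ does not become a record. If $t$ is popped, with $s$ directly below it, then

$$\varphi'(t)\le c_t\le\min(\varphi(s),c_s)=\varphi'(s),$$

so $t$ is no longer a record.

If $r>0$, let $s$ be the index directly below $r$. For every $t<r$,

$$\varphi(t)\le\varphi(s)<c_r\le c_t,$$

and therefore $\varphi'(t)=\varphi(t)$. Also $\varphi'(r)=\min(\varphi(r),c_r)>\varphi(s)$, so $r$ remains a record. If $r=0$, it is a record by definition. In either case, $f_r=\varphi'(r)$ after Step 4.

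2\. We verify (ii). Nothing changes for $t<r$. For $t\ge r$ we have $\gamma'(t)=\varphi'(r)$, because $r$ is now the last record.

If $c_r<\varphi(r)$, then for all $t\ge r$ we have $e_t=j$ and $c_t\le c_r=\gamma'(t)$.

Otherwise $\gamma'(t)=\varphi(r)$ for $t\ge r$. Let $r^+$ be the last index popped during the processing of $j$, or $p+1$ if none was popped. For $r\le t<r^+$, the object $e_t$ is unchanged and $\gamma(t)=\varphi(r)=\gamma'(t)$. For $r^+\le t\le p$, we have $e_t=j$ and $c_t\le c_{r^+}\le\varphi(r)$, by the condition under which $r^+$ was popped. ■

**Proof of Theorem 4.**

1\. *Correctness.* Take the extreme sets as targets. We again verify the hypotheses of Theorem 1 by induction. When $R=W$, no target is open, since targets are proper subsets. This justifies Step 1.

In Step 3, let $H$ be open just before the move along $e_t$. Then $H\supseteq R_t$. All sets of the chain are admissible. If $H=R_t$, the extremality of $H$ makes $t$ a record, so $H$ has just been put in $\mathcal C$ and is not open. Hence $H\supset R_t$. By extremality and (5),

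$$F(H)>\max_{s\le t}F(R_s)\ge\pi(e_t,R_t).$$

By (7), $e_t\in H$, as required.

Call one execution of Steps 2 and 3 a *round*. Each round makes a move, so there are at most $2M-2$ rounds, and Step 4 is reached. At that time all seeds are used and $R=W$. By Theorem 1, $\mathcal C$ contains every extreme set. Its members are admissible, and their stored values are correct by Theorem 3. Step 4 retains each extreme set by definition and discards every other member by (4). Each insertion into $\mathcal C$ is followed by a move, so $|\mathcal C|\le2M-2$.

2\. *Number of evaluations.* We have $|R_0|\ge k$ and $q\le L-1$. By Theorem 3, a round costs at most $d+L-1$ evaluations.

Consider the rounds that end by appending a seed or by reaching $R=W$. Each of them accounts for one of the $M-1$ appended seeds or for the termination. There are at most $M$ such rounds.

In any other round the sequence of seeds is unchanged, and the final active set is neither $W$ nor one of $R_0,\dots,R_q$. Hence all marks of the window have been deleted. Since the mark $1$ survives, the window did not contain all marks, and so it had exactly $L$ of them. There are at most $(M-1)/L$ such rounds.

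The total is therefore at most

$$M\Bigl(1+\frac1L\Bigr)(d+L-1)=M\Bigl(d+L+\frac{d-1}{L}\Bigr).$$

For $L=\lceil\sqrt d\,\rceil$ we have $(L-\sqrt d)^2\le1$, which is equivalent to $L+(d-1)/L\le2\sqrt d$. This proves (6).

3\. *The basic case.* The order changes only by appending, so each set $U_b$ that occurs remains an interval of it.

In Algorithm 2, store $e_0,\dots,e_p$ as a stack of constant runs, each given by its first index and its value. The assignment $e_t=\dots=e_p=j$ removes the runs starting at or after $t$ and pushes one run, which takes constant amortized time. The runs are expanded once, at the end. A round thus takes $O(N)$ operations, and there are fewer than $2N$ rounds. Step 4 compares $O(N^2)$ pairs of intervals and values, each in constant time. ■

**Proof of Theorem 5.** Let $x(S,j)\in\{0,1\}$, where $S\in\mathcal S$ and $j\notin S$, be an arbitrary table. It has $M$ rows of $d$ entries. Put

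$$\pi(j,H)=\begin{cases}1,&|H|<k,\\ x(H,j),&H\in\mathcal S,\\ 0&\text{otherwise.}\end{cases}$$

If $H\subset H'$, then $|H|<k$ or $|H'|>k$, so (1) holds. An evaluation reads at most one entry of the table.

Call a seed *clean* if its row consists of ones. An admissible set has $F=1$ if it is a clean seed, and $F=0$ otherwise. So the atoms of level $1$ are the clean seeds. If there is a clean seed, these are also the minimal cores.

a) Suppose that an algorithm leaves an entry of the all-ones table unread. Changing this entry to $0$ changes the family of atoms of level $1$. Since $M\ge2$, it also changes the family of minimal cores. Any other given level is handled by adding a constant to $\pi$.

For $u_0$ we use the standard adversary for a disjunction of conjunctions. It answers $0$ for the last unread entry of a row and $1$ for the other entries. As long as some entry is unread, filling all unread entries with ones gives $u_0=1$, and filling them with zeros gives $u_0=0$.

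b) Suppose that $Q<d(M-6\sqrt M)$; in particular, $M>36$. Let the entries be independent, each equal to $0$ with probability $\rho=1/(d\sqrt M)$. By averaging over the random choices of the algorithm, it suffices to show that a deterministic algorithm with at most $Q$ evaluations succeeds with probability less than $1/2$.

The number $D$ of seeds that are not clean has expectation at most $Md\rho=\sqrt M$. Thus $\Pr(D>4\sqrt M)\le1/4$.

At termination, let $z_S$ be the number of unread entries in row $S$ if no zero has been seen in that row, and let $z_S=0$ otherwise. Put $Z=\sum_S z_S$. This number is determined by the answers received, and $Z\ge Md-Q-dD$. If $D\le4\sqrt M$, then $Z\ge2d\sqrt M$. In that case a clean seed also exists, so a correct output is the family of clean seeds.

Condition on the answers received. The unread entries are still independent and have their original distribution. The rows with no observed zero are therefore clean independently, with probabilities

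$$(1-\rho)^{z_S}\ge1-\rho d>1/2.$$

The most probable outcome is that all these rows are clean. Hence the output equals the family of clean seeds with conditional probability at most $(1-\rho)^Z$, which is at most $e^{-2}$ when $Z\ge2d\sqrt M$. The probability of success is thus at most $1/4+e^{-2}<1/2$. ■

**Proof of Theorem 6.** Let $T=\lfloor N/8\rfloor$; we may assume $T\ge1$. Split $W$ into sets $A$ and $Y$ with $|Y|=5T$ and $|A|\ge3T$.

An adversary keeps a list of *rules* $(P,y)$, initially empty. It answers according to the current function $\pi$, defined as follows. We put $\pi(j,H)=0$ if $|H\cap A|\ge2$, or $|H\cap Y|>T$, or there is a rule $(P,j)$ with $P\subseteq H$. Otherwise $\pi(j,H)=1$. This function satisfies (1).

For each $a\in A$ the adversary also keeps a set $P_a$, initially $\{a\}$. Call $a$ *unfinished* if $|P_a\cap Y|<T$. For unfinished $a$ and $y\in Y\setminus P_a$, to *extend* $P_a$ by $y$ means to add the rule $(P_a,y)$ and then replace $P_a$ by $P_a\cup\{y\}$. Rules are added only in this way.

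At every moment, $H_a^*=P_a$ for the current function. Indeed, a rule $(P,y)$ with $P\subseteq P_a$ was created by an extension for the same $a$, and so $y\in P_a$. Thus $F(P_a)=1$. Conversely, if $a\in H$ and $F(H)=1$, then applying (7) to the successive extensions gives $P_a\subseteq H$.

Call a past evaluation $(j,H)$ *live for $a$* if its answer was $1$ and $H$ contains the current $P_a$. Then $H\cap A=\{a\}$ and $|H\cap Y|\le T$. Call $y\in Y\setminus P_a$ *free for $a$* if no evaluation live for $a$ has the form $(y,H)$. An extension by a free object changes no past answer. If $a$ is unfinished and has at most $2T$ live evaluations, then at least $5T-T-2T=2T$ objects are free for $a$.

The adversary acts as follows. Whenever an unfinished $a$ acquires $2T$ live evaluations, it extends $P_a$ by a free object that belongs to the set $H$ in at most $T$ of them. Such an object exists, because these evaluations contain at most $2T^2$ occurrences of objects of $Y$, and at least $2T$ objects are free. After the extension, at most $T$ evaluations are live for $a$. Each extension of $P_a$ therefore requires at least $T$ new evaluations with $H\cap A=\{a\}$.

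Suppose that the algorithm stops while some $a$ is unfinished. Then a free object exists. Extending $P_a$ by it gives a second function, consistent with all answers, for which $H_a^*$ is different. A correct algorithm must therefore cause $T$ extensions for every $a\in A$. It makes at least $|A|T^2\ge3T^3$ evaluations. ■

**Proof of Theorem 7.** An object outside $H_1\cap H_2$ is outside $H_1$ or outside $H_2$. Hence (1) gives the quasiconcavity inequality of [1],

$$F(H_1\cap H_2)\ge\min\bigl(F(H_1),F(H_2)\bigr),$$

for intersecting proper subsets. If $H_1$ and $H_2$ are extreme and neither contains the other, this contradicts their extremality. The first assertion follows.

By (4), each class of a classification can be replaced by an extreme subset with no smaller value of $F$. This preserves disjointness and does not decrease $\Phi$.

All singletons are extreme. Thus the extreme sets, together with $W$, form a rooted tree in which the children of each internal node partition that node. The tree is built from the intervals in $O(N^2)$ operations.

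Let $\circ$ denote minimum or addition. For a node $H$ and $0\le m\le|H|$, let $V_H(m)$ be the best value of $m$ disjoint extreme subsets of $H$. Here $V_H(0)$ is $+\infty$ for the minimum and $0$ for the sum. For a singleton, $V_H(1)=F(H)$. At an internal node, combine the tables of the children one at a time by the usual rule

$$V(m)=\max_{m'+m''=m}V'(m')\circ V''(m'').$$

Then, if $H\ne W$, also allow the single class $H$ for $m=1$.

Combining the tables of two parts with $a$ and $b$ objects takes $O(ab)$ operations. Each pair of objects lies in the two different parts in exactly one combination, so the total is $O(N^2)$. If the maximizing choices are stored, an optimal classification is recovered in $O(N)$ operations for each $m$. ■

## LITERATURE CITED

1. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Avtomat. Telemekh.*, No. 4, 155–164 (1989).
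2. J. E. Mullat, "Extremal subsystems of monotone systems. I," *Avtomat. Telemekh.*, No. 5, 130–139 (1976).
3. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Appl. Math. Lett.*, 10, No. 4, 19–24 (1997).
4. Y. Kempner and I. Muchnik, "Quasi-concave functions on meet-semilattices," *Discrete Appl. Math.*, 156, No. 4, 492–499 (2008).
5. P. Vepakomma and Y. Kempner, "Diverse data selection via combinatorial quasi-concavity of distance covariance: A polynomial time global minimax algorithm," *Discrete Appl. Math.*, 265, 182–191 (2019).
6. P. Vepakomma, Y. Kempner, and R. Raskar, "Parallel quasi-concave set optimization: A new frontier that scales without needing submodularity," arXiv:2108.08758 (2021).
7. S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, 356, 4931–4950 (2004).
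8. X. Allamigeon, "On the complexity of strongly connected components in directed hypergraphs," *Algorithmica*, 69, 335–369 (2014).
9. H. Nagamochi, "Minimum degree orderings," *Algorithmica*, 56, 17–34 (2010).
10. H. N. Gabow, "Path-based depth-first search for strong and biconnected components," *Inform. Process. Lett.*, 74, 107–114 (2000).
11. D. Eppstein, "Decremental greedy polygons and polyhedra without sharp angles," arXiv:2507.04538 (2025).
12. A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, 2, 195–208 (1987).
13. J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, 71B, 233–240 (1967).
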